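# MINIMAX RATES FOR REGRESSION DERIVATIVES FROM NEGATIVELY ASSOCIATED DATA WITH AN INDEPENDENT DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We estimate the $d$th derivative of a regression function from biased, negatively associated pairs whose design points are independent. The derivative lies in a known ball of $B^s_{\tilde p,q}(\mathbb R)$ with $s>1/\tilde p$, and the loss is the $p$th power of the $L^p$ norm. Under the monotonicity, boundedness and boundary conditions of Kou and Chesneau, a wavelet estimator attains the rate $(\ln^2 n/n)^{sp/(2s+2d+1)}$ for $p$ below an explicit value $p_0$, and a polynomially slower rate above it. We prove lower bounds for a uniform design, a constant weight and a response transformation taking both signs. For $p<p_0$ they match up to constants, so the squared logarithm is necessary. For $p\ge p_0$ they match up to logarithmic factors. Hence the rates for independent data do not extend uniformly to negatively associated data, even when the design is exactly independent.

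**Key-Words:**

- *Regression derivatives; negative association; independent design; minimax lower bounds; wavelets.*

**AMS Subject Classification:**

- 62G08, 62C20, 60E15, 42C40.

## 1. INTRODUCTION

We observe pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each with density

$$f(x,y)=\omega(x,y)g(x,y)/\mu,\qquad (x,y)\in[0,1]\times\mathbb R. \tag{1.1}$$

Here $g$ is the density of an unobserved pair $(U,V)$, the weight $\omega$ is known, and $\mu=\mathbb E\,\omega(U,V)$. The density $h$ of $U$ and a function $\rho$ are also known. The target is the derivative $r^{(d)}$, $d\ge0$, of

$$r(x)=\mathbb E(\rho(V)\mid U=x). \tag{1.2}$$

For independent pairs, wavelet estimators were studied in [3], [2] and [8]. Their rates have the form familiar from density estimation [5]. Density problems with negatively associated samples are considered in [15] and [17], and fixed design regression with negatively dependent errors in [18]. Kou and Chesneau [13] state that the independent rates for (1.1)–(1.2) persist when the pairs are negatively associated, and they ask for minimax lower bounds. We know of no published lower bound in their model beyond those inherited from independent samples.

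The argument in [13] has a gap. A wavelet is split into two monotone parts, and inequality (4.9) of that paper integrates these parts as if they had compact support. A nonzero monotone function cannot have compact support. One may hope to recover the rates in the favourable situation where the $X_i$ are drawn independently. This paper determines what happens in that situation.

Put

$$\alpha_1=\frac{s}{2s+2d+1},\qquad \alpha_2=\frac{s-1/\tilde p+1/p}{2(s-1/\tilde p)+2d+2},\qquad p_0=\frac{2s+2d+1}{s+(2d+1)/\tilde p}. \tag{1.3}$$

Let $\mathcal R_n$ be the minimax $L^p$ risk over negatively associated samples with independent design and $r^{(d)}\in B^s_{\tilde p,q}(H)$. For $s>1/\tilde p$ we prove

$$\mathcal R_n\sim\Big(\frac{\ln^2n}{n}\Big)^{\alpha_1p}\qquad\text{if }p<p_0\text{ or }p=\tilde p=2, \tag{1.4}$$

$$n^{-\alpha_2p}\lesssim\mathcal R_n\lesssim(\ln n)^{2p}\,n^{-\alpha_2p}\qquad\text{if }p\ge p_0. \tag{1.5}$$

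The upper bounds hold for every triple $(h,\omega,\rho)$ allowed in [13]. The lower bounds are proved for $h\equiv\omega\equiv1$ and any allowed $\rho$ taking both signs. Section 7 explains why some restriction is needed.

By (1.4) and (1.5), the rate $n^{-\alpha_1p}$ stated in [13, Theorem 4.1] for $\tilde p\ge p$ is not attained by any estimator uniformly over the joint laws. When $p>p_0$, the rate in [13, Theorem 5.1] is too fast by a power of $n$, in the same uniform sense. This includes all cases with $p=\tilde p>2$. An elbow appears even for Hölder balls, at $p_0=2+(2d+1)/s$, whereas independent data give none.

Several tools are borrowed. The variance bound uses a dyadic argument of Rademacher–Menshov type. The lower bound in (1.4) uses the Hilbert matrix, which also shows the sharpness of the Rademacher–Menshov and triangular truncation inequalities ([12], [14]). Association inequalities were proved by Gaussian interpolation in [10]. Adding noise to limit the influence of one observation is an idea from differential privacy [7], and our nonlinear estimator follows the optimal recovery viewpoint of [4]. The main new step is a multiscale feedback from the design to the responses which keeps the design exactly independent and the whole sample negatively associated.

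Sections 2 and 3 give the assumptions and notation. Section 4 proves the upper bounds. The lower bounds in (1.5) and (1.4) are proved in Sections 5 and 6, and Section 7 contains some remarks.

## 2. ASSUMPTIONS ON THE MODEL

**Definition 2.1** ([11]). The pairs $(X_i,Y_i)$, $1\le i\le n$, are negatively associated (NA) if

$$\operatorname{Cov}\big(F((X_i,Y_i)_{i\in A}),\,G((X_i,Y_i)_{i\in B})\big)\le0$$

for all disjoint $A,B$ and all coordinate-wise nondecreasing $F,G$ for which the covariance exists.

By truncation, it suffices to consider bounded $F$ and $G$. Applying a nondecreasing function to each pair preserves NA. Hoeffding's inequality also remains valid.

**Lemma 2.1** ([11], [6]). *If $\xi_1,\dots,\xi_n\in[0,1]$ are NA, then $\mathbb P(|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)|\ge t)\le2e^{-2nt^2}$ for $t\ge0$.*

Conditions A1–A5 below are those of [13].

**A1.** $h$ is nonincreasing and bounded away from zero.

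**A2.** $\omega$ is coordinate-wise nonincreasing and bounded away from zero and infinity.

**A3.** $\rho$ is nondecreasing and bounded.

**A4.** $r,r',\dots,r^{(d)}$ vanish at $0$ and $1$. We extend $r$ by zero and regard $r^{(d)}$ as its weak derivative on $\mathbb R$.

**A5.** $\sup|r^{(d)}|\le H'$ for a fixed $H'>0$.

**A6.** $X_1,\dots,X_n$ are independent.

For the lower bounds only, we assume the following.

**B.** $h\equiv1$, $\omega\equiv1$, and $\rho$ takes both positive and negative values.

Fix $(h,\omega,\rho)$ satisfying A1–A3, and let $1\le p<\infty$, $1\le\tilde p,q\le\infty$ and $s,H>0$. Let $\mathcal P_n$ be the set of NA joint laws with a common marginal of the form (1.1) that satisfy A4–A6 and $r^{(d)}\in B^s_{\tilde p,q}(H)$. Define

$$\mathcal R_n(\widehat r)=\sup_{\mathcal P_n}\mathbb E\int_0^1|\widehat r-r^{(d)}|^p,\qquad \mathcal R_n=\inf_{\widehat r}\mathcal R_n(\widehat r),$$

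where the infimum is over all estimators.

We write $a\lesssim b$ if $a\le Kb$ with $K$ depending only on the fixed quantities, and $a\sim b$ if $a\lesssim b\lesssim a$. Throughout, $n$ is sufficiently large.

## 3. WAVELETS AND BESOV SPACES

Let $\phi,\psi$ be a Daubechies scaling function and wavelet with more than $\max(s,d+1)$ continuous derivatives. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. Let $\Lambda_j$ be the set of $k$ for which the support of one of these functions meets $[0,1]$, so that $|\Lambda_j|\sim2^j$. The coefficients of $r^{(d)}$ are denoted by $\alpha_{j,k}$ and $\beta_{j,k}$, and $P_jr^{(d)}=\sum_k\alpha_{j,k}\phi_{j,k}$.

The ball $B^s_{\tilde p,q}(H)$ is defined by

$$\|(\alpha_{0,k})_k\|_{\tilde p}+\big\|\big(2^{j(s+1/2-1/\tilde p)}\|\beta_j\|_{\tilde p}\big)_{j\ge0}\big\|_q\le H.$$

We use three standard facts ([9], [1]).

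**Lemma 3.1.**

*(1) $\|\sum_kw_k\psi_{j,k}\|_p\sim2^{j(1/2-1/p)}\|w\|_p$, and likewise for $\phi$.*

*(2) If $r^{(d)}\in B^s_{\tilde p,q}(H)$ and $s':=s-(1/\tilde p-1/p)_+>0$, then $\|r^{(d)}-P_jr^{(d)}\|_{L^p[0,1]}\lesssim2^{-js'}$.*

*(3) For an integer $k>s$, $\|v\|_{B^s_{\tilde p,q}}\lesssim\|v\|_{\tilde p}^{1-s/k}(\|v\|_{\tilde p}+\|v^{(k)}\|_{\tilde p})^{s/k}$.*

## 4. LINEAR AND NONLINEAR WAVELET ESTIMATION

We use the empirical coefficients of [2] and [13]:

$$\widehat\mu_n=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(X_i,Y_i)}\Big]^{-1},\qquad \widehat\beta_{j,k}=(-1)^d\frac{\widehat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)\,\psi^{(d)}_{j,k}(X_i)}{\omega(X_i,Y_i)h(X_i)}.$$

The coefficient $\widehat\alpha_{j,k}$ is defined with $\phi$ in place of $\psi$. The first lemma bounds the sum of the variances over a whole level. Let $\mathcal I_j$ be the partition of $(0,1]$ into the intervals $(k2^{-j},(k+1)2^{-j}]$.

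**Lemma 4.1.** *Let the pairs be identically distributed and NA, and let A6 hold. Let $\tau:[0,1]\times\mathbb R\to[0,1]$ be coordinate-wise nondecreasing. There are numbers $v_I\ge0$ with $\sum_{I\in\mathcal I_j}v_I\le(2j+1)^2$ such that, for $I=(a,b]\in\mathcal I_j$ and $\varphi\in C^1[a,b]$,*

$$\operatorname{Var}\Big(\sum_i\tau(X_i,Y_i)(\varphi1_I)(X_i)\Big)\le nv_I\Big(|\varphi(a)|+\int_I|\varphi'|\Big)^2.$$

**Proof of Lemma 4.1:** For bounded functions $u,w$ of $(x,y)$, write $u_i=u(X_i,Y_i)$ and $\mathsf C(u,w)=n^{-1}\sum_{i\ne l}\operatorname{Cov}(u_i,w_l)$. This form is symmetric and bilinear, and

$$n^{-1}\operatorname{Cov}\Big(\sum_iu_i,\sum_iw_i\Big)=\operatorname{Cov}(u_1,w_1)+\mathsf C(u,w). \tag{4.1}$$

It is nonpositive if $u,w$ are nondecreasing. By A6, it vanishes if both depend on $x$ only.

For $I=(a,b]$, put $e_b=1_{\{x>b\}}$ and

$$D_I=-\mathsf C(\tau1_I,e_b),\qquad v_I=\mathbb P(X_1\in I)+2D_I.$$

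The function $\tau1_I+e_b$ is nondecreasing. Pairing it with $e_{b'}$, and then with itself, gives

$$\mathsf C(\tau1_I,e_{b'})\le0\ \text{ for all }b',\qquad \mathsf C(\tau1_I,\tau1_I)\le2D_I.$$

The first inequality holds for every interval, so $0\le D_{(t,b]}\le D_I$ for $a\le t<b$. By (4.1), the variance of $\sum_i(\tau1_{(t,b]})_i$ is therefore at most $nv_I$. The stated variance bound follows from Minkowski's inequality and

$$\varphi1_I=\varphi(a)1_I+\int_a^b\varphi'(t)1_{(t,b]}\,dt.$$

Let $I^-$ and $I^+$ be the left and right halves of $I$. Then

$$D_{I^-}+D_{I^+}-D_I=-\mathsf C(\tau1_{I^-},1_{I^+})\le\big(v_{I^-}\,\mathbb P(X_1\in I^+)\big)^{1/2}.$$

This uses (4.1), the Cauchy–Schwarz inequality, and the fact that nonnegative functions with disjoint supports have nonpositive covariance.

Put $\Sigma_j=\sum_{I\in\mathcal I_j}v_I$. Summing over $I$ gives $\Sigma_{j+1}\le\Sigma_j+2\Sigma_{j+1}^{1/2}$, and hence $\Sigma_{j+1}^{1/2}\le\Sigma_j^{1/2}+2$. Since $\Sigma_0=1$, the lemma follows. □

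**Lemma 4.2.** *Uniformly over $\mathcal P_n$ and $j\ge0$,*

$$\mathbb E\|\widehat\beta_j-\beta_j\|_2^2\lesssim(j+1)^22^{j(2d+1)}/n.$$

*For every $w>0$ there is $\kappa_0$ such that, with $t_j=\kappa_02^{j(d+1/2)}\sqrt{\ln n/n}$,*

$$\mathbb P(|\widehat\beta_{j,k}-\beta_{j,k}|>t_j)\lesssim n^{-w}.$$

*The same bounds hold for the coefficients $\widehat\alpha_{j,k}$.*

**Proof of Lemma 4.2:** Let $B_{j,k}=\widehat\beta_{j,k}/\widehat\mu_n$. Integration by parts gives $\mathbb EB_{j,k}=\beta_{j,k}/\mu$ and $|\beta_{j,k}|\lesssim2^{j(d-1/2)}$. Also,

$$\widehat\beta_{j,k}-\beta_{j,k}=\widehat\mu_n(B_{j,k}-\mathbb EB_{j,k})+\widehat\mu_n\beta_{j,k}(\mu^{-1}-\widehat\mu_n^{-1}),\qquad\widehat\mu_n\lesssim1.$$

The function $1/\omega$ is bounded and nondecreasing, and $\mathbb E\widehat\mu_n^{-1}=\mu^{-1}$. So Lemma 2.1 gives both bounds for the second term.

By A1–A3, $\rho/(\omega h)$ is a fixed linear combination of two functions $\tau$ as in Lemma 4.1. The supremum and the total variation of $\psi^{(d)}_{j,k}$ are $\lesssim2^{j(d+1/2)}$. Each support meets a bounded number of intervals of $\mathcal I_j$, and conversely. Lemma 4.1 now gives the first bound.

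For the tail bound, write $\psi^{(d)}_{j,k}$ as a difference of two nonnegative nondecreasing functions of size $\lesssim2^{j(d+1/2)}$. Apply Lemma 2.1 to the four resulting products. □

The linear estimator is $\widehat r_n^{(d)}=\sum_{k\in\Lambda_{j_0}}\widehat\alpha_{j_0,k}\phi_{j_0,k}$.

**Theorem 4.1.** *Let $s>0$, $p\le\min(2,\tilde p)$ and $2^{j_0}\sim(n/\ln^2n)^{1/(2s+2d+1)}$. Then*

$$\mathcal R_n(\widehat r_n^{(d)})\lesssim(\ln^2n/n)^{\alpha_1p}.$$

**Proof of Theorem 4.1:** By Jensen's inequality and Lemmas 3.1 and 4.2, the risk is $\lesssim(j_0^22^{j_0(2d+1)}/n)^{p/2}+2^{-j_0sp}$. Both terms have the stated order. □

For the nonlinear estimator, let $s>1/\tilde p$ and $2^{j_1}\sim n^{1/(2s')}$. Let $\widetilde\beta_j$ be the Euclidean projection of $\widehat\beta_j$ on the convex set

$$\big\{b\in\mathbb R^{\Lambda_j}:\ \|b\|_{\tilde p}\le H2^{-j(s+1/2-1/\tilde p)},\ \|b-\widehat\beta_j\|_\infty\le t_j\big\},$$

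with $\widetilde\beta_j=0$ if the set is empty. Define

$$\widetilde r_n^{(d)}=\sum_{k\in\Lambda_0}\widehat\alpha_{0,k}\phi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in\Lambda_j}\widetilde\beta_{j,k}\psi_{j,k}.$$

The projection protects against a few coefficients carrying most of the noise.

**Theorem 4.2.** *Let $s>1/\tilde p$ and let $\kappa_0$ be large enough. Then*

$$\mathcal R_n(\widetilde r_n^{(d)})\lesssim\begin{cases}(\ln^2n/n)^{\alpha_1p},&p<p_0,\\ (\ln n)^p(\ln^2n/n)^{\alpha_2p},&p\ge p_0.\end{cases}$$

**Proof of Theorem 4.2:** The increasing affine function

$$\alpha\mapsto2\alpha\Big(s-\frac1{\tilde p}+d+1\Big)-s+\frac1{\tilde p}=\alpha+\frac{1-2\alpha}{\tilde p}+(2s+2d+1)(\alpha-\alpha_1) \tag{4.2}$$

equals $1/p_0$ at $\alpha_1$ and $1/p$ at $\alpha_2$. Thus $p\ge p_0$ implies $\alpha_2\le\alpha_1<1/2$. The scaling coefficients and the levels above $j_1$ contribute $\lesssim(\ln n/n)^{p/2}$, which is negligible.

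Fix $j\le j_1$. Put $w=\widetilde\beta_j-\beta_j$, $N_t=2^{j(1/2-1/t)}\|w\|_t$ and $\varepsilon_n=\ln n/\sqrt n$. We always have $N_{\tilde p}\lesssim2^{-js}$, and hence $N_p\lesssim1$. By Lemma 4.2, we may discard the event $\|\widehat\beta_j-\beta_j\|_\infty>t_j$, whose probability is $\lesssim n^{-p}$. On its complement $E$, the vector $\beta_j$ belongs to the convex set. Therefore

$$\|w\|_2\le\|\widehat\beta_j-\beta_j\|_2,\qquad\|w\|_\infty\le2t_j.$$

By Minkowski's inequality, it remains to sum $E_j:=(\mathbb E[N_p^p1_E])^{1/p}$ over $j\le j_1$.

**(i) The case $p<p_0$.** Every $\vartheta$ close enough to $2\alpha_1$ satisfies $\vartheta/2+(1-\vartheta)/\tilde p\le1/p$. Hölder's inequality then gives $N_p\lesssim N_2^\vartheta N_{\tilde p}^{1-\vartheta}$. Since $\vartheta p\le2$, Jensen's inequality and Lemma 4.2 give

$$E_j\lesssim2^{-js}\big(2^{j(s+d+1/2)}\varepsilon_n\big)^\vartheta.$$

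Take $\vartheta$ slightly above $2\alpha_1$ where the bracket is at most one, and slightly below $2\alpha_1$ elsewhere. The two geometric series sum to $\lesssim\varepsilon_n^{2\alpha_1}$.

**(ii) The case $p\ge p_0$.** Put $a=2(1/p-(1-2\alpha_2)/\tilde p)_+$. Then $ap\le2$, and $a\le2\alpha_2$ by (4.2). Hölder's inequality and the monotonicity of sequence norms give

$$\|w\|_p\le\|w\|_2^a\,\|w\|_\infty^{2\alpha_2-a}\,\|w\|_{\tilde p}^{1-2\alpha_2}.$$

Insert the three bounds and use Jensen's inequality. The exponent of $2^j$ in $E_j$ is

$$\tfrac12-\tfrac1p+2\alpha_2(d+\tfrac12)-(1-2\alpha_2)(s+\tfrac12-\tfrac1{\tilde p})=0.$$

Hence $E_j\lesssim\varepsilon_n^{2\alpha_2}$, and there are $\lesssim\ln n$ levels. □

## 5. A POLYNOMIAL LOWER BOUND

Condition B holds in this section and the next. We first describe a family of samples used in both.

Choose $y_0<y_1$ with $\rho(y_0)<0<\rho(y_1)$. Put $\rho_0=\int_{y_0-1}^{y_0}\rho$ and $\rho_1=\int_{y_1}^{y_1+1}\rho$. We construct pairs $(X_i,\widetilde Y_i)\in[0,1]\times\{0,1\}$ and set

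$$Y_i=y_0-1+(y_1-y_0+1)\widetilde Y_i+U_i,$$

where the $U_i$ are uniform on $[0,1]$ and independent of each other and of everything else. Integrating out the $U_i$ shows that NA passes to the pairs $(X_i,Y_i)$. Moreover,

$$r(x)=\rho_0+(\rho_1-\rho_0)\mathbb P(\widetilde Y_1=1\mid X_1=x).$$

Fix $r_0\in C_c^\infty(0,1)$ with $r_0'>0$ on $[1/4,3/4]$. Take it so small that $\rho_0<r_0<\rho_1$, $r_0^{(d)}\in B^s_{\tilde p,q}(H/2)$ and $|r_0^{(d)}|\le H'/2$. Define

$$\pi_1=\frac{r_0-\rho_0}{\rho_1-\rho_0},\qquad\pi_0=1-\pi_1,\qquad J=(\tfrac38,\tfrac58],$$

$$K_0=\sup_J\max\Big(\frac1{\pi_0},\frac1{\pi_1},\frac1{\pi_1'}\Big),\qquad\kappa=\frac1{1440K_0}.$$

Let $\lambda=\tanh'$, so that $0<\lambda\le1$ and $\lambda'=-2\lambda\tanh$. For an interval $c\subset J$, put

$$e=\tfrac12\big(1_{(5/8,3/4]}-1_{(1/4,3/8]}\big),\qquad e_c=\frac{1_c}{|c|}-\frac{1_J}{|J|}.$$

The construction depends on an interval $I\subset J$, a small number $\eta>0$, and three kinds of latent variables:

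- i.i.d. random intervals $C_1,\dots,C_n\subset J$, taking finitely many values, with $\mathbb Ee_{C_i}=0$;
- a random function $Q$ with $|Q|\le(\eta/4)1_I$, which may depend on the $C_i$;
- i.i.d. standard normal variables $Z_1,\dots,Z_n$, independent of $(C_1,\dots,C_n,Q)$.

Put

$$S=\frac{\kappa}{n\eta|I|}\sum_{i=1}^nZ_i,\qquad\nu=-\eta\tanh(S)1_I+\lambda(S)Q.$$

Given the latent variables, the pairs $(X_i,\widetilde Y_i)$ are independent with densities

$$f_i(x,y)=\big\{1+\tanh(Z_i)e(x)+\kappa\lambda(Z_i)e_{C_i}(x)\big\}\pi_y(x)+(2y-1)\lambda(Z_i)\nu(x). \tag{5.1}$$

The expression in braces is at least $1/2$ and has integral one, and $|\nu|\le2\eta$. So for small $\eta$ these are probability densities with $f_i\gtrsim1$.

The conditional density of $X_i$ is the expression in braces. It depends only on $(Z_i,C_i)$ and has mean one. Thus **the $X_i$ are independent and uniform**. By symmetry, $\mathbb E[\lambda(Z_i)\tanh S]=0$. Hence the pairs are identically distributed, with

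$$r=r_0+(\rho_1-\rho_0)\,\mathbb E[\lambda(Z_1)\lambda(S)]\,\mathbb EQ. \tag{5.2}$$

To check NA, let $F,G$ be bounded nondecreasing functions of the pairs $(X_i,\widetilde Y_i)$ indexed by disjoint sets $A,B$. The joint law has a density, so by mollification we may assume that $F,G$ are smooth in the design variables. Let $\mathbf F,\mathbf G$ be their conditional expectations given the latent variables.

We evaluate $\mathbf F$ at one copy of the latent variables and $\mathbf G$ at another. A star marks quantities attached to $G$ and the second copy. Then $\mathbb E[\mathbf F\mathbf G]$ equals $\mathbb E[FG]$ when the copies coincide, and $\mathbb EF\,\mathbb EG$ when they are independent.

We connect these two situations by the Gaussian interpolation identity (see [10]). Suppose that $(\zeta,\zeta^*)$ is jointly Gaussian, each vector has a fixed mean and identity covariance, and $\operatorname{Cov}(\zeta_k,\zeta^*_l)=t1_{\{k=l\}}$. Then, for bounded smooth functions with bounded gradients,

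$$\frac d{dt}\mathbb E[\Phi(\zeta)\Phi^*(\zeta^*)]=\mathbb E[\nabla\Phi(\zeta)\cdot\nabla\Phi^*(\zeta^*)]. \tag{5.3}$$

For $i\in A$, let $F_i(x,y)$ be the integral of $F$ against the densities $f_l$, $l\in A\setminus\{i\}$, with the $i$th pair fixed at $(x,y)$. This function is nondecreasing. Put $\overline F_i=\sum_y\pi_yF_i(\cdot,y)$ and

$$u_i=\lambda(Z_i)\big(F_i(\cdot,1)-F_i(\cdot,0)\big),\qquad m_i=\lambda(Z_i)\overline F_i{}'.$$

Set $u_i=m_i=0$ for $i\notin A$, and let

$$u=\lambda(S)\sum_iu_i,\qquad m=\sum_im_i.$$

We write $u(E)=\int_Eu$ and $\langle u,v\rangle=\int_Juv$, and similarly for other functions. If a parameter enters (5.1) only through $Q$, the product rule gives

$$\partial\mathbf F=\langle u,\partial Q\rangle. \tag{5.4}$$

In the formula $\overline F_i{}'=\sum_y\pi_y\partial_xF_i(\cdot,y)+\pi_1'(F_i(\cdot,1)-F_i(\cdot,0))$, all terms are nonnegative on $[1/4,3/4]$. It follows that $u_i+|u_i'|\le K_0m_i$ on $J$. Consequently, for every interval $E\subset J$,

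$$u(E)\le K_0m(E),\qquad\operatorname{osc}_Eu\le K_0m(E),\qquad\sup_Ju\le5K_0m(J). \tag{5.5}$$

**Lemma 5.1.** *For sufficiently small $\eta$ and any two values of the latent variables,*

$$\sum_{i=1}^n\partial_{Z_i}\mathbf F\;\partial_{Z_i^*}\mathbf G\le-\frac{\kappa}{128\,n|I|}\,\mathcal N,\qquad\text{where }\mathcal N=m(J)u^*(I)+m^*(J)u(I).$$

**Proof of Lemma 5.1:** Write $\partial_{Z_i}\mathbf F=a_i-a_0$, where $-a_0$ is the contribution through $S$. Then

$$a_0=\frac\kappa{n|I|}\int_Iu\Big(1+\frac{2Q\tanh S}{\eta}\Big),\qquad\text{so}\qquad\frac{\kappa u(I)}{2n|I|}\le a_0\le\frac{3\kappa u(I)}{2n|I|}.$$

We have $a_i=0$ for $i\notin A$. For $i\in A$,

$$a_i=\lambda(Z_i)\int\overline F_ie+\lambda'(Z_i)\Big[\kappa\int\overline F_ie_{C_i}+\int\big(F_i(\cdot,1)-F_i(\cdot,0)\big)\nu\Big].$$

Since $\overline F_i$ is nondecreasing on $[1/4,3/4]$, the first term is at least $m_i(J)/16$. The second has modulus at most $(2\kappa+4\eta K_0)m_i(J)$. Hence $a_i\ge m_i(J)/32$.

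As $A$ and $B$ are disjoint, $a_ia_i^*=0$ for $i\ge1$. The sum in the lemma is therefore at most

$$-\frac{\kappa\mathcal N}{64n|I|}+\frac{9\kappa^2u(I)u^*(I)}{4n|I|^2}.$$

By (5.5), $u(I)/|I|\le5K_0m(J)$. The choice of $\kappa$ completes the proof. □

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$. For disjoint intervals $I_k=(x_k,x_k+\ell]\subset I$, $1\le k\le N$, put $\varphi_k=\varphi((\cdot-x_k)/\ell)$. For $\epsilon\in\{-1,1\}^N$, let $\theta$ be normal with mean $\epsilon$ and identity covariance, independent of the other underlying variables.

**Lemma 5.2.** *Suppose that $\epsilon$ enters the construction only through $\theta$, that $\operatorname{Var}S\le1$, and that the sample is NA for every $\epsilon$. Suppose also that*

$$\mathbb EQ=b\sum_kg_k\,\mathbb E(\sin\theta_k)\,\varphi_k,$$

*where $b>0$ and the numbers $g_k\in[1/2,1]$ do not depend on $\epsilon$. If $b\ell^{-d}$ and $b\ell^{-s-d}(N\ell)^{1/\tilde p}$ are below a sufficiently small constant, then*

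$$\mathcal R_n\gtrsim(b\ell^{-d})^pN\ell.$$

**Proof of Lemma 5.2:** We have $\mathbb E\sin\theta_k=\epsilon_ke^{-1/2}\sin1$ and $\mathbb E[\lambda(Z_1)\lambda(S)]\sim1$. By (5.2), $r=r_0+\sum_k\epsilon_kb_k\varphi_k$ with $b_k\sim b$. Lemma 3.1(3) and the smallness assumption show that all these laws belong to $\mathcal P_n$.

We use Assouad's argument [16]. Flipping $\epsilon_k$ changes $r^{(d)}$ only on $I_k$, by a function whose $L^p$ norm to the power $p$ is $\gtrsim(b\ell^{-d})^p\ell$. The total variation distance between the two laws of the data is at most that between $N(1,1)$ and $N(-1,1)$, which is less than one. For any estimator, the sum of the two risks on $I_k$ is thus $\gtrsim(b\ell^{-d})^p\ell$. Average over $\epsilon$ and sum over $k$. □

**Theorem 5.1.** *Under Condition B, if $s>1/\tilde p$, then $\mathcal R_n\gtrsim n^{-\alpha_2p}$.*

**Proof of Theorem 5.1:** Take $N=1$, $I=I_1$ and $C_i=J$. For a small constant $a\le1/4$, put

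$$\ell=n^{-1/(2(s-1/\tilde p+d+1))},\qquad\eta=\frac1{\sqrt n\,\ell}=\ell^{s-1/\tilde p+d},\qquad b=a\eta,\qquad Q=b\sin(\theta)\varphi_1.$$

Then $\eta\to0$ and $\operatorname{Var}S=\kappa^2$. By (5.4) and (5.5),

$$\partial_\theta\mathbf F\,\partial_{\theta^*}\mathbf G\le b^2u(I)u^*(I)\le5K_0b^2\ell\,\mathcal N=\frac{5K_0a^2}{n\ell}\mathcal N.$$

If $5K_0a^2\le\kappa/128$, Lemma 5.1 shows that the derivative (5.3), taken in $(Z,\theta)$, is nonpositive. Hence the sample is NA. Since $b\ell^{-s-d+1/\tilde p}=a$ and $b\ell^{-d}\le a$, Lemma 5.2 gives $\mathcal R_n\gtrsim\ell^{(s-1/\tilde p)p+1}=n^{-\alpha_2p}$. □

## 6. THE SQUARED LOGARITHM IS NECESSARY

We now take $I=J$ and let $Q$ react to the counts of the $C_i$. The idea is as follows. A local Hilbert transform of the counts creates negative dependence between a design point and nearby responses. It also creates some positive dependence between responses, which is offset by the negative dependence from a coarser stage. Repeating this lets the negative dependence grow geometrically, until it can offset a random perturbation with $nb^2\ell\sim\ln^2n$.

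**Parameters.** Let $\gamma=10/9$, let $\delta\in(0,1)$ be a small constant, and let $L$ be a large integer. For $1\le l\le L$, put

$$R_l=\big\lceil\exp(\gamma^{(l+L)/4})\big\rceil,\qquad M_l=(R_1\cdots R_l)^2,\qquad\mathcal H_l=\sum_{k=1}^{R_l}\frac1k,\qquad w_l=\frac{\gamma^{l/2}}{\sum_{k=1}^L\gamma^{k/2}}.$$

Write $M=M_L$, and $\delta_l=\delta\gamma^l$ for $l\le L+1$. Then

$$\ln M\sim\gamma^{L/2},\qquad w_l\mathcal H_l^2\gtrsim\gamma^l. \tag{6.1}$$

Statements made "for large $L$" use the fact that $R_1$ grows faster than every power of $\gamma^L$. Set

$$\eta=M^{-20},\qquad\eta_l=\eta M_l^{-3},\qquad\sigma^2=M^{-8}/n.$$

We assume that

$$\max(n^{-1},b,\ell)\le M^{-60},\qquad nb^2\ell\le\frac{\kappa\,\delta_{L+1}}{4K_0}. \tag{6.2}$$

**Cells and windows.** The cells of stage $l$ are the $M_l$ equal half-open intervals that partition $J$. Let $\mathcal C$ be the set of cells of all stages. Give a cell $c$ of stage $l$ the probability

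$$\varpi_c=w_l/M_l=4w_l|c|,$$

and draw the $C_i$ from $\varpi$. Then $\mathbb Ee_{C_i}=0$. With an independent standard normal vector $\zeta\in\mathbb R^{\mathcal C}$, put

$$\overline\xi_c=n^{-1}\#\{i:C_i=c\},\qquad\xi=\overline\xi+\sigma\zeta.$$

Define families of *windows* recursively, starting from $\mathcal W_1=\{J\}$. For $l\le L$, a window $W\in\mathcal W_l$ contains $R_l^2$ cells of stage $l$. We call them its children and number them from left to right. The children with numbers in $(R_l,R_l^2-R_l]$, over all $W\in\mathcal W_l$, form $\mathcal W_{l+1}$.

For large $L$, the windows in $\mathcal W_{L+1}$ cover at least half of $J$. Place in each of them as many disjoint intervals $I_k$ of length $\ell$ as possible. Then $N\ell\sim1$.

**The feedback.** A vector indexed by the children of $W$ is identified with a step function that vanishes outside $W$. Define a matrix $T_l$ by

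$$(T_lv)_a=\frac1{\mathcal H_l}\sum_{k=1}^{R_l}\frac{v_{a-k}-v_{a+k}}k\qquad\text{for }R_l<a\le R_l^2-R_l,$$

and $(T_lv)_a=0$ otherwise. Its rows and columns have $\ell_1$ norm at most $2$. Moreover,

$$T_l\mathbf 1=0,\qquad\|T_l\|_{2\to2}\lesssim1/\mathcal H_l,\qquad\|T_l^\top\mathbf 1\|_2^2\le16R_l. \tag{6.3}$$

The second bound holds because the partial sums of $\sum_k\sin(kt)/k$ are uniformly bounded. The third holds because at most $4R_l$ columns have a nonzero sum.

Fix a smooth function $\mathrm{cl}$ with $\mathrm{cl}(t)=t$ on $[-1,1]$, $|\mathrm{cl}|\le2$ and $0\le\mathrm{cl}'\le1$. It acts on vectors coordinate-wise. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Let $\Pi$ be the orthogonal projection that subtracts from a vector its mean.

For $W\in\mathcal W_l$ with $l\le L$, put

$$v^W=\Pi\big((\xi_c/\varpi_c)_{c\text{ child of }W}\big),\qquad\chi_W=\chi\big(\|v^W\|_2^2/\eta_l^2\big),\qquad Q_W=\delta_l\eta_l\,T_l\,\mathrm{cl}(v^W/\eta_l).$$

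For $W\in\mathcal W_{L+1}$, put $Q_W=b\sum_{I_k\subset W}\sin(\theta_k)\varphi_k$. Finally, let

$$\Gamma_W=\prod_{W'\supsetneq W}\chi_{W'},\qquad Q=\sum_W\Gamma_WQ_W, \tag{6.4}$$

where $W$ and $W'$ range over windows. Thus all finer terms inside a window are switched off before its own feedback stops being linear.

For large $L$ we have $|Q|\le4\sum_{l\le L}\delta_l\eta_l+b\le\eta/4$, as Section 5 requires.

**Derivatives.** Put $k_c=\partial Q/\partial\xi_c$, which is a function of $x$. It vanishes unless $c$ is a child of some $W\in\mathcal W_l$. In that case,

$$\varpi_ck_c(x)=\Gamma_W\big[\delta_lA_W(x,c)+B_W(x,c)\big],\qquad A_W=T_l\operatorname{diag}\big(\mathrm{cl}'(v^W/\eta_l)\big)\Pi. \tag{6.5}$$

The row of $A_W$ used here is that of the child containing $x$. Each row has $\ell_1$ norm at most $4$.

The term $B_W$ comes from differentiating $\chi_W$. It equals $(\Pi\nabla_v\chi_W)_c$ times a sum of the $Q_{W'}(x)$, $W'\subsetneq W$, with weights in $[0,1]$. The first factor is $\lesssim1/\eta_l$ in modulus. The second is at most

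$$4\sum_{l<l'\le L}\delta_{l'}\eta_{l'}+b\lesssim\gamma^L\eta_lR_l^{-6}.$$

Both $A_W(x,c)$ and $B_W(x,c)$ vanish for $x\notin W$, and both sum to zero over the children $c$. So, for large $L$,

$$|B_W|\le R_l^{-4},\qquad\sum_c\varpi_ck_c=0,\qquad\max\big(|k_c|,\,1/\varpi_c,\,|\mathcal C|\big)\le M^2. \tag{6.6}$$

Let $\mathsf U_c(t)=|c\cap(-\infty,t]|/|c|$, and define

$$D(t,x)=\sum_c\varpi_ck_c(x)\mathsf U_c(t),$$

$$\mathcal D=\iint_{J^2}\big[m(t)D^*(t,x)u^*(x)+m^*(t)D(t,x)u(x)\big]\,dt\,dx.$$

**Lemma 6.1.** *Let $\delta$ be sufficiently small, let $L$ be large, and assume (6.2). For any two values of the latent variables,*

$$\mathcal T:=\sum_c\varpi_c\langle u,k_c\rangle\langle u^*,k_c^*\rangle+n\sum_k\partial_{\theta_k}\mathbf F\,\partial_{\theta_k^*}\mathbf G-\kappa\mathcal D\le7\delta\,\mathcal N.$$

**Proof of Lemma 6.1:** We compare all three terms with

$$\mathcal E=\sum_{l=1}^{L+1}\delta_l\sum_{W\in\mathcal W_l}\big[\Gamma_W^*m(W)u^*(W)+\Gamma_Wm^*(W)u(W)\big].$$

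- *Lower bound of $\mathcal D$.*

Fix $t,x\in J$. A window that does not contain both points contributes nothing to $D(t,x)$. Indeed, if $t\notin W$, then $\mathsf U_c(t)$ is the same for all children of $W$. The terms $B_W$ contribute at most $\sum_lR_l^{-2}\le\delta$ in modulus.

Let $W_1\supset\dots\supset W_j$ be the windows that contain both points and have $\Gamma_W>0$. Put $\Delta=\sum_{l\le j}\delta_l\Gamma_{W_l}$.

For $l<j$ we have $\chi_{W_l}>0$, so $\|v^{W_l}\|_2<\eta_l$ and $A_{W_l}=T_l\Pi=T_l$. Both points lie in the child $W_{l+1}$. Children to its left have $\mathsf U_c(t)=1$, and children to its right have $\mathsf U_c(t)=0$. Hence $\sum_cA_{W_l}(x,c)\mathsf U_c(t)=1$.

The term $A_{W_j}$, if present, contributes at least $-4\delta_j\Gamma_{W_j}$. Therefore

$$D(t,x)\ge\Delta-5\delta_j\Gamma_{W_j}-\delta.$$

Since $\Gamma_{W_l}$ is nonincreasing in $l$,

$$\Delta\ge\Gamma_{W_j}\sum_{l\le j}\delta_l=10\,\Gamma_{W_j}(\delta_j-\delta).$$

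Thus $D(t,x)\ge\Delta/2-6\delta$. The same argument applies to $D^*$, and integration gives

$$\mathcal D\ge\mathcal E/2-6\delta\mathcal N. \tag{6.7}$$

- *Upper bound of the first sum.*

Let $W\in\mathcal W_l$ with $l\le L$, and let $c$ range over its children. Write $\mathbf u=(u(c))_c=u_0\mathbf 1+\mathbf w$, where $u_0=\min_cu(c)$. By (5.5),

$$\|\mathbf w\|_2^2\le K_0|c|\,m(W)u(W),\qquad u_0^2\le5K_0|c|\,m(J)\,u(W)/R_l^2.$$

It follows from (6.3) that

$$\|A_W^\top\mathbf u\|_2^2\le\|T_l^\top\mathbf u\|_2^2\lesssim|c|\,u(W)\Big[\frac{m(W)}{\mathcal H_l^2}+\frac{m(J)}{R_l}\Big].$$

Also,

$$\sum_c\langle u,B_W(\cdot,c)\rangle^2\le R_l^{-6}u(W)^2\lesssim R_l^{-4}|c|\,m(J)u(W).$$

By (6.5) and $\varpi_c=4w_l|c|$, we obtain

$$\sum_c\varpi_c\langle u,k_c\rangle^2\lesssim\Gamma_W^2u(W)\Big[\frac{\delta_l^2}{w_l\mathcal H_l^2}m(W)+\frac{\delta_l^2+1}{w_lR_l}m(J)\Big].$$

By (6.1), for large $L$ the left side is at most $\Gamma_W^2u(W)\widetilde m_W$, where

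$$\widetilde m_W=K_1\delta\,\delta_l\,m(W)+(\delta/L)\,m(J)$$

and $K_1$ depends only on $K_0$. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$\sum_c\varpi_c\langle u,k_c\rangle\langle u^*,k_c^*\rangle\le\Gamma_W^*\widetilde m_Wu^*(W)+\Gamma_W\widetilde m_W^*u(W).$$

Summing over windows bounds the first sum in $\mathcal T$ by $K_1\delta\mathcal E+\delta\mathcal N$.

- *Upper bound of the second sum.*

Since $\int\varphi_k=0$, (5.5) gives $|\langle u,\varphi_k\rangle|\le K_0\ell\,m(I_k)$. Also $|\langle u^*,\varphi_k\rangle|\le u^*(I_k)$. By (5.4) and (6.2), the second sum, including its factor $n$, is at most

$$K_0nb^2\ell\sum_{W\in\mathcal W_{L+1}}\Gamma_W^*m(W)u^*(W)\le\kappa\mathcal E/4.$$

Together with (6.7), these bounds give $\mathcal T\le(K_1\delta-\kappa/4)\mathcal E+7\delta\mathcal N$. It suffices to take $\delta\le\kappa/(4K_1)$. □

From now on, $\delta=\min\{\kappa/(4K_1),\kappa/1000\}$.

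Lemma 6.1 concerns derivatives in $\xi$, whereas changing one $C_i$ moves $\xi$ by a finite amount. Since NA must also hold for events of very small probability, the linearization error has to be small in relative terms. The noise $\zeta$ provides this. For a function $\Phi$ on $\mathbb R^{\mathcal C}$, write $\widehat\Phi(x)=\mathbb E\Phi(x+\sigma\zeta)$.

**Lemma 6.2.** *Assume (6.2). Suppose that $|\Upsilon|\le\Phi$ and $\sup\Phi\le e^{Kn\eta}\inf\Phi$ for a fixed $K$. Then, for all $x$ and all $z$ with $\|z\|_2\le2/n$,*

$$|\widehat\Upsilon(x+z)-\widehat\Upsilon(x)|\lesssim M^{-6}\,\widehat\Phi(x).$$

**Proof of Lemma 6.2:** Put $a=\|z\|_2/\sigma$ and $\mathcal L=\exp(z\cdot\zeta/\sigma-a^2/2)$. By a change of measure, the left side is at most $\mathbb E[\Phi(x+\sigma\zeta)|\mathcal L-1|]$. Apply Hölder's inequality with exponent $t=n\eta\ge2$. This bounds it by

$$(\sup\Phi)^{1/t}\,\widehat\Phi(x)^{1-1/t}\,\|\mathcal L-1\|_t\le e^K\,\widehat\Phi(x)\,\|\mathcal L-1\|_t.$$

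We have $a\sqrt t\le2M^{-6}\le1$. Hence $\|\ln\mathcal L\|_{2t}\lesssim a\sqrt t$ and $\|\mathcal L\|_{2t}\lesssim1$. The claim follows from $|\mathcal L-1|\le|\ln\mathcal L|(1+\mathcal L)$. □

**Lemma 6.3.** *For large $L$, under (6.2), the sample defined by (5.1) and (6.4) is NA for every $\epsilon$.*

**Proof of Lemma 6.3:** Couple two copies of $(Z,\zeta,\theta,C)$, independently over coordinates. The copies of $Z$, $\zeta$ and $\theta$ have correlations $t_0$, $t_1$ and $t_2$, respectively. The variable $C_i^*$ equals $C_i$ with probability $t_2$, and is otherwise drawn afresh.

The function $\Psi(t_0,t_1,t_2)=\mathbb E[\mathbf F\mathbf G]$ is continuously differentiable. We must show that $\Psi(1,1,1)\le\Psi(0,0,0)$. By (5.3) and Lemma 5.1, with $|I|=1/4$,

$$\partial_{t_0}\Psi\le-\frac\kappa{32n}\mathbb E\mathcal N \tag{6.8}$$

everywhere. We follow two line segments.

- *From $(0,0,0)$ to $(1/2,0,1)$.*

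Here $\zeta$ and $\zeta^*$ are independent, so $\Psi=\mathbb E[\widehat{\mathbf F}\widehat{\mathbf G}]$. Each pair $(C_i,C_i^*)$ has law $t_2\varpi_c1_{\{c=c'\}}+(1-t_2)\varpi_c\varpi_{c'}$. Differentiating the product of these laws and using (5.3) gives

$$\partial_{t_2}\Psi=\sum_{i=1}^n\mathbb E\operatorname{Cov}_{c\sim\varpi}\big(\widehat{\mathbf F}^{i\to c},\widehat{\mathbf G}^{i\to c}\big)+\mathbb E\sum_k\partial_{\theta_k}\mathbf F\,\partial_{\theta_k^*}\mathbf G. \tag{6.9}$$

The superscript means that $C_i$, respectively $C_i^*$, is replaced by $c$.

This replacement has two effects. First, it moves $\overline\xi$ by a vector $z$ with $\|z\|_1\le2/n$. Second, it replaces $e_{C_i}$ by $e_c$ in (5.1). Treating the effects in this order, by (5.4) and integration by parts, we get

$$\widehat{\mathbf F}^{i\to c}-\widehat{\mathbf F}=\frac1n\int_0^1\widehat{\langle u,k_c-k_{C_i}\rangle}(\overline\xi+tz)\,dt-\kappa\,\widehat{\langle m_i,\mathsf U_c-\mathsf U_{C_i}\rangle}(\overline\xi+z).$$

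Consider $u(J)$ and $m_i(J)$ as functions of $\xi$, with everything else fixed. They are sums of integrals of fixed nonnegative functions against products of at most $n$ densities $f_l$. These densities are $\gtrsim1$, and any change of $\xi$ changes them by at most $\eta/2$. So both functions satisfy the hypothesis on $\Phi$ in Lemma 6.2.

Also $|\langle u,k_c\rangle|\le M^2u(J)$ and $|\langle m_i,\mathsf U_c\rangle|\le m_i(J)$. Put

$$\Upsilon_{i,c}=\frac1n\langle u,k_c\rangle-\kappa\langle m_i,\mathsf U_c\rangle,\qquad\Xi_i=\frac{M^2}nu(J)+m_i(J),$$

so that $|\Upsilon_{i,c}|\le\Xi_i$. Lemma 6.2 gives

$$\widehat{\mathbf F}^{i\to c}=(\text{a term free of }c)+\widehat\Upsilon_{i,c}+O(M^{-6}\widehat\Xi_i),$$

with the right side evaluated at $\overline\xi$. The same holds for $\mathbf G$.

For each $i$, at least one of $m_i,m_i^*$ vanishes identically. By (5.5) and (6.6), this yields

$$\sum_i\Xi_i\Xi_i^*\lesssim\frac{M^4}n\mathcal N,$$

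$$\sum_i\operatorname{Cov}_{c\sim\varpi}(\Upsilon_{i,c},\Upsilon_{i,c}^*)=\frac1n\Big[\sum_c\varpi_c\langle u,k_c\rangle\langle u^*,k_c^*\rangle-\kappa\mathcal D\Big].$$

Since $\zeta$ and $\zeta^*$ are independent, the hats can be removed from these bilinear expressions under the expectation. By (6.9) and Lemma 6.1,

$$n\,\partial_{t_2}\Psi\le\mathbb E\mathcal T+O(M^{-2})\mathbb E\mathcal N\le\big(7\delta+O(M^{-2})\big)\mathbb E\mathcal N.$$

As $7\delta<\kappa/64$, (6.8) gives $\frac12\partial_{t_0}\Psi+\partial_{t_2}\Psi\le0$ for large $L$.

- *From $(1/2,0,1)$ to $(1,1,1)$.*

By (5.3)–(5.5) and (6.6),

$$\partial_{t_1}\Psi=\sigma^2\,\mathbb E\sum_c\langle u,k_c\rangle\langle u^*,k_c^*\rangle\le\sigma^2M^6\,\mathbb E[u(J)u^*(J)]\lesssim\frac{M^{-2}}n\mathbb E\mathcal N.$$

With (6.8), this gives $\frac12\partial_{t_0}\Psi+\partial_{t_1}\Psi\le0$ for large $L$.

Thus $\Psi$ is nonincreasing along both segments. The required size of $L$ does not depend on $A,B,F,G$ or $\epsilon$. □

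**Theorem 6.1.** *Under Condition B, for all $s>0$, $1\le p<\infty$ and $1\le\tilde p,q\le\infty$,*

$$\mathcal R_n\gtrsim(\ln^2n/n)^{\alpha_1p}.$$

**Proof of Theorem 6.1:** Put $\ell=(\ln^2n/n)^{1/(2s+2d+1)}$ and $b=a\ell^{s+d}$, where $a\le1$ is a small constant. Let $L$ be the largest integer for which $M^{60}\le\ell^{-\min(s,1)}$. Then the first part of (6.2) holds.

By (6.1) and maximality, $\gamma^L\sim\ln^2n$. Since $nb^2\ell=a^2\ln^2n$, the second part of (6.2) holds for small $a$. By Lemma 6.3, the sample is NA. Moreover, $\operatorname{Var}S=16\kappa^2/(n\eta^2)\le1$.

It remains to compute $\mathbb EQ$. Let $W\in\mathcal W_l$ with $l\le L$. Permuting the coordinates of $\xi$ indexed by the children of $W$ preserves its law and leaves $\Gamma_W$ unchanged. So $\mathbb E[\Gamma_W\,\mathrm{cl}(v^W/\eta_l)]$ is a constant vector. Since $T_l\mathbf 1=0$, we get $\mathbb E[\Gamma_WQ_W]=0$.

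Next, $\mathbb E\xi_c=\varpi_c$ and $\operatorname{Var}\xi_c\le2/n$. Hence $\mathbb E\|v^W\|_2^2\le2M^5/n$, and Markov's inequality gives

$$\mathbb P(\chi_W\ne1)\le8M^{51}/n\le8M^{-9}.$$

By a union bound over $L$ windows, $\mathbb E\Gamma_W\ge1/2$ for each $W\in\mathcal W_{L+1}$.

Thus $\mathbb EQ$ has the form required in Lemma 5.2, with $g_k=\mathbb E\Gamma_W$ for $I_k\subset W\in\mathcal W_{L+1}$. Its smallness conditions hold because $b\ell^{-s-d}=a$. As $N\ell\sim1$, we conclude that $\mathcal R_n\gtrsim\ell^{sp}$. □

Theorems 4.1, 4.2, 5.1 and 6.1 together prove (1.4) and (1.5).

## 7. CONCLUDING REMARKS

The class $\mathcal P_n$ is contained in the class considered in [13], so both lower bounds apply there as well. As usual in minimax theory, the least favourable laws depend on $n$.

The squared logarithm comes from dependence between one unit's response and the design points of other units. Suppose that, in addition to our assumptions, $X_l$ is independent of $(X_i,Y_i)$ whenever $l\ne i$. Then $D_I=0$ in Lemma 4.1. For $p\le\min(2,\tilde p)$, the proof of Theorem 4.1 with $2^{j_0}\sim n^{1/(2s+2d+1)}$ then gives the rate $n^{-\alpha_1p}$ stated in [13].

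The lower bounds cannot hold for every triple $(h,\omega,\rho)$. If $h\equiv1$, $|\rho|\le1$ and $\omega=2-\rho$, the independent design points have density $(2-r)/\mu$. Since $\mu$ can be estimated at the parametric rate, the problem then reduces to density estimation from independent data.

Two questions remain open. We have not determined the exact logarithmic factor for $p\ge p_0$, except when $p=\tilde p=2$. Our estimators also use the parameters of the Besov ball, and we do not know the cost of adapting to them.
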